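# The Power-One Boundary of Confidence Processes for Two Inhomogeneous Poisson Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Two arrival streams can be compared by tracking a confidence process for the difference $\Delta(t)$ of their cumulative rates and stopping when it excludes zero. For bounded intensities with different limiting averages, Lindon and Kallus (2024) showed that their process stops with probability one. We determine how far this can be improved by any confidence process, possibly randomized, that is valid for all pairs of independent inhomogeneous Poisson processes. Let $V(t)\to\infty$ be the total cumulative rate, and consider the alternatives with

$$\liminf_{t\to\infty}\frac{|\Delta(t)|\,(\log\log V(t))^{3/2}}{\sqrt{V(t)}}\ge c .$$

For every level $\alpha\in(0,1)$ there is a critical value $c^*(\alpha)\in(0,\infty)$. Power one on this whole class is attainable above it and impossible below it. Moreover,

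$$c^*(\alpha)\sim\frac{3\sqrt2}{\pi^2}\log^2\frac1\alpha\qquad(\alpha\to0).$$

No mixing distribution in the Lindon–Kallus construction has power one on such a class, even if $3/2$ is replaced by any exponent above $1/2$. In contrast, a direct test of equal intensities has power one against persistent differences of size $\sqrt{V/\log V}$. Testing through a confidence process therefore has an unavoidable cost.

## 1 Introduction

An experimenter who monitors crash reports or support calls in an A/B test usually wants an estimate of how much the arms differ so far, and an alarm once they do. Lindon and Kallus (2024) obtain both from one object. They model the arms as independent inhomogeneous Poisson processes and build a confidence process for the cumulative rates $(\Lambda^A(t),\Lambda^B(t))$. Equality is rejected when this process first rules out $\Delta(t)=0$, where $\Delta=\Lambda^B-\Lambda^A$. The test has power one if the intensities are bounded and their time averages converge to different limits. The authors also ask whether passing through a confidence process weakens the test. They find that their $e$-process grows at the same exponential rate as that of a direct test.

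Exponential growth rates say nothing about differences that persist but grow sublinearly, and here the two tasks can separate. A test of equality must control its error only when the intensities agree throughout. A confidence process that excludes zero at time $t$ asserts that $\Delta(t)\neq0$ at that very time. It must therefore also control its error when $\Delta$ leaves zero and returns to it repeatedly.

In this paper we find the smallest persistent difference that a confidence process can be guaranteed to detect. With $V=\Lambda^A+\Lambda^B$, its order is $\sqrt V/(\log\log V)^{3/2}$. This lies below the iterated-logarithm scale $\sqrt{V\log\log V}$, and even below the standard deviation $\sqrt V$ of the observed difference in counts.

In section 3 we construct a randomized confidence process with power one at this scale. It requires no boundedness, smoothness or convergence of the intensities. In section 4 we prove a lower bound for all confidence processes. The two bounds agree in order for every $\alpha$, and in the leading constant as $\alpha\to0$. In section 5 we show that mixtures of proportional-hazards likelihood ratios cannot reach this boundary, while a direct test of equality goes beyond it. All results concern eventual detection. We make no claim of faster detection at practical sample sizes.

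### 1.1 Related Literature

Confidence sequences and tests of power one go back to Darling and Robbins (1967) and Robbins (1970). Howard et al. (2021) give confidence sequences of iterated-logarithm width for running means. These detect cumulative differences exceeding a multiple of $\sqrt{n\log\log n}$. Durand and Wintenberger (2025) study betting tests under vanishing means. When the variances do not vanish, their power guarantees start at cumulative differences of order $\sqrt{n\log n}$. The lower bounds of Farrell (1964) and Agrawal, Ram and Ramdas (2025) concern stopping times for identically distributed data, where the estimand does not move. Choe and Ramdas (2024) discuss the distinction between hypotheses about instantaneous and running-average differences.

The closest work mathematically is Carpentier, Delattre, Roquain and Verzelen (2021). They estimate the smallest of $n$ Gaussian means when a fraction $\eta\le1/2$ of the means attain it, and obtain the minimax rate $\log^2(1/\eta)/\log^{3/2}n$ up to constants. Our exponent $3/2$ and squared logarithm have the same origin. We borrow their idea of using exponential sums that are bounded on a half-line. Like them, we construct priors by duality, following Lepski, Nemirovski and Spokoiny (1999).

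Our problem differs in two ways. The procedure must name, online, a particular time at which the mean is nonzero, and it may use the noise to choose that time. The lower bound must defeat every such choice in continuous time. To obtain the constant we use a contour integral of Newman (1976), with exponents placed by standard methods of weighted potential theory (Saff and Totik 1997).

## 2 Confidence Processes and Persistent Alternatives

Let $N^A,N^B$ count the arrivals of independent Poisson processes on $[0,\infty)$ with deterministic, locally integrable intensities $\lambda=(\lambda^A,\lambda^B)$. Write

$$\Lambda^i(t)=\int_0^t\lambda^i(s)\,ds,\qquad \Delta=\Lambda^B-\Lambda^A,\qquad V=\Lambda^A+\Lambda^B .$$

A *confidence process of level $\alpha$* is a family of sets $C(t)\subseteq\mathbb R$ with

$$\mathbb P_\lambda[\Delta(t)\in C(t)\text{ for all }t>0]\ge1-\alpha\qquad\text{for every }\lambda .$$

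The set $C(t)$ may depend on the arrivals up to time $t$ and on independent auxiliary randomness. We assume that $\{0\notin C(t)\text{ for some }t\in J\}$ is measurable for every interval $J$. The *power* of $C$ is

$$\operatorname{pow}_C(\lambda)=\mathbb P_\lambda[0\notin C(t)\text{ for some }t>0].$$

This covers joint confidence processes for $(\Lambda^A,\Lambda^B)$, because a joint set misses the diagonal exactly when its projection onto the difference excludes zero.

Put $\ell(v)=\log\log v$. For $\gamma,c>0$ define

$$\mathcal A_\gamma(c)=\Big\{\lambda:\ V(\infty)=\infty,\ \ \liminf_{t\to\infty}\frac{|\Delta(t)|\,\ell(V(t))^{\gamma}}{\sqrt{V(t)}}\ge c\Big\},\qquad \mathcal A(c)=\mathcal A_{3/2}(c).$$

These classes shrink as $c$ grows. Let $c^*(\alpha)$ be the infimum of those $c$ for which some confidence process of level $\alpha$ has power one at every $\lambda\in\mathcal A(c)$.

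Our bounds involve

$$\kappa=\frac{\sqrt2\,\pi^2}{48},\qquad \psi(s)=\sum_{r\ge0}\frac{(2s)^r}{r!\,(r+1)!}=\frac{I_1(\sqrt{8s})}{\sqrt{2s}},$$

where $I_1$ is the modified Bessel function. In particular, $\log\psi(s)\sim\sqrt{8s}$ as $s\to\infty$. We write $\varphi$ for the standard normal density.

## 3 A Confidence Process That Attains the Boundary

**Theorem 3.1.** *Let $\alpha\in(0,1)$ and $c>0$ satisfy $\psi(\kappa c)>8/\alpha$. There is a randomized, interval-valued confidence process of level $\alpha$ with power one at every $\lambda\in\mathcal A(c)$.*

This process can be intersected with any other, and the levels add. One can thus keep the intervals of Lindon and Kallus at level $\alpha/2$ and gain this power with the other $\alpha/2$. The split does not affect the leading constant as $\alpha\to0$.

We first describe the method for independent observations $Z_k\sim N(x_k,1)$. The goal is to select an index with $x_k>0$. We select only when $Z_k$ exceeds a threshold $\theta$, and we keep a running estimate that bounds the probability spent so far on indices with $x_k\le0$. The next lemma supplies this estimate.

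**Lemma 3.2.** *Fix $s>0$ and put $\eta=2/\psi(s)$. For every large $\theta$ there are $h>0$ and a function $f$ vanishing on $(\theta,\infty)$ with the following properties. For $Z\sim N(x,1)$, write $q(x)=\mathbb P_x[Z>\theta]$ and $F(x)=\mathbb E_xf(Z)$. Then*

$$F(x)\ge q(x)\ \ (x\le0),\qquad F(x)\ge0\ \ (0\le x\le h),\qquad |F(x)|\le\eta q(x)\ \ (x\ge h). \tag{1}$$

*As $\theta\to\infty$,*

$$h\sim\frac{s}{\kappa(\theta^2/2)^{3/2}},\qquad \sup|f|\le e^{o(\theta^2)},\qquad \sup_{x\ge0}\frac{\mathbb E_xf(Z)^2}{q(x)}\le e^{o(\theta^2)}. \tag{2}$$

**The selection rule.** Fix $s>0$ and $\epsilon\in(0,1/4)$. Process the blocks of indices $\{2^j,\dots,2^{j+1}-1\}$ in order, starting from a large $j_0$. In block $j$ put

$$m=2^j,\qquad \theta^2=2(1-2\epsilon)\log m,\qquad p=m^{-\epsilon},$$

and take $f$ and $h=h_j$ from Lemma 3.2. At index $k$:

1. If $Z_k>\theta$ and an independent coin with success probability $p$ succeeds, select $k$ and stop.
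2. Otherwise add $Y_k=p\,(f(Z_k)-\eta\mathbf 1\{Z_k>\theta\})$ to a running sum, which starts at zero in each block. If the sum exceeds $m^{-\epsilon/4}$, skip the rest of the block.

**Proposition 3.3.** *Let $Z_k\sim N(x_k,1)$ be independent.*

*(i) Uniformly over $(x_k)$, the rule selects an index with $x_k\le0$ with probability at most $4/\psi(s)+o(1)$ as $j_0\to\infty$.*

*(ii) Uniformly over means with $x_k\ge h_j$ throughout block $j$, the rule run on that block alone makes a selection with probability $1-o(1)$ as $j\to\infty$.*

**From arrivals to observations.** Send each arrival, independently with probability $\epsilon$, to a separate stream called the clock. Let $\tilde N^A,\tilde N^B$ count the remaining arrivals. Put $n_k=(k!)^4$ and $v_k=(1-\epsilon)n_k/\epsilon$, and let $\tau_k$ be the time of the $n_k$-th clock arrival. With independent standard normals $G_k$, set

$$Z_k=\frac1{\sqrt{1+\epsilon}}\left(\frac{\tilde N^B(\tau_k)-\tilde N^A(\tau_k)}{\sqrt{v_k}}+\sqrt\epsilon\,G_k\right). \tag{3}$$

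Run the rule on $(Z_k)$, and separately on $(-Z_k)$. If the first run selects $k$, put $C(\tau_k)=(0,\infty)$. If only the second selects $k$, put $C(\tau_k)=(-\infty,0)$. At all other times put $C(t)=\mathbb R$.

Zero is excluded at the selected time, which is what the test requires. We do not claim that it stays excluded. The construction relies on the intensities being deterministic: given the clock, the values $\Delta(\tau_k)$ cannot react to the noise in (3).

## 4 A Lower Bound for All Confidence Processes

**Theorem 4.1.** *Let $C$ be any confidence process of level $\alpha\in(0,1)$.*

*(i) For every $\epsilon>0$ there is a constant $K_\epsilon$, depending only on $\epsilon$, such that for all $c>0$*

$$\inf_{\lambda\in\mathcal A(c)}\operatorname{pow}_C(\lambda)\le K_\epsilon\,\alpha\exp\big((1+\epsilon)\sqrt{8\kappa c}\big).$$

*(ii) There is an absolute constant $K$ such that for $0<c\le1$*

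$$\inf_{\lambda\in\mathcal A(c)}\operatorname{pow}_C(\lambda)\le(1+Kc)\,\alpha .$$

The proof uses only intensities with $\lambda^A+\lambda^B\equiv1$ and $\lambda^A(t),\lambda^B(t)\to1/2$. It does not require the sets $C(t)$ to be intervals, and it still applies if they may depend on future arrivals.

**Corollary 4.2.** *For every $\alpha\in(0,1)$ we have $0<c^*(\alpha)<\infty$, and*

$$\lim_{\alpha\to0}\frac{c^*(\alpha)}{\log^2(1/\alpha)}=\frac1{8\kappa}=\frac{3\sqrt2}{\pi^2}.$$

*If $\gamma>3/2$ and $c>0$, every confidence process of level $\alpha$ has worst-case power at most $\alpha$ on $\mathcal A_\gamma(c)$.*

To prove the theorem we build two random differences $\Delta$ that give almost the same law to the data. The first always belongs to the alternative. The second has a substantial chance of vanishing at whichever time the statistician names. Both are sums of overlapping bumps, with amplitudes drawn from the following priors.

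**Lemma 4.3.** *Fix $s>0$. There is a function $\Sigma=\Sigma(\theta)\sim\kappa(\theta^2/2)^{3/2}$ such that the following holds for all large $\theta$, uniformly in $0<h\le s/\Sigma$. There are probability measures $\mu^0$ on $\{0\}\cup[h,\theta]$ and $\mu^1$ on $[h,\theta]$ whose Gaussian mixtures $p^i=\mu^i*\varphi$ satisfy*

$$\int\big(\sqrt{p^0}-\sqrt{p^1}\big)^2+\int_{|z|>\theta}p^0\le e^{-\theta^2/2+o(\theta^2)} \tag{4}$$

*and, for $|z|\le\theta$,*

$$p^0(z)\le28(1+\sqrt s)e^{\sqrt{8s}}\mu^0(\{0\})\varphi(z),\qquad p^0(z)\le6\mu^0(\{h\})\varphi(z-h). \tag{5}$$

*If $s\le2$, the measures can instead be chosen to satisfy (4) and, for $|z|\le\theta$ and an absolute constant $K$,*

$$p^0(z)\le(1+Ks)\,\mu^0(\{0\})\varphi(z). \tag{6}$$

Inequality (4) makes the priors indistinguishable. Inequalities (5) and (6) say that no observation in $[-\theta,\theta]$ makes the atoms unlikely a posteriori. This is what limits a data-dependent choice of time.

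## 5 Comparisons to Other Methods

### 5.1 Lindon and Kallus (2024)

For a probability measure $\Pi$ on $(-1,\infty)^2$, define

$$M_\Pi(t;L^A,L^B)=\int\prod_{i\in\{A,B\}}(1+u_i)^{N^i(t)}e^{-u_iL^i}\,d\Pi(u)$$

and

$$C_\Pi(t)=\{L^B-L^A:\ L^A,L^B\ge0,\ M_\Pi(t;L^A,L^B)\le1/\alpha\}.$$

Lindon and Kallus take $1+u_A$ and $1+u_B$ to be independent Gamma variables. A natural way to improve their process is to put more mass near $u=0$, as is done to obtain iterated-logarithm widths. No such choice reaches the boundary.

**Theorem 5.1.** *For every $\Pi$, every $\gamma>1/2$ and every $c>0$,*

$$\inf_{\lambda\in\mathcal A_\gamma(c)}\operatorname{pow}_{C_\Pi}(\lambda)\le\alpha .$$

Thus for $1/2<\gamma<3/2$ every such mixture has trivial worst-case power on $\mathcal A_\gamma(c)$, while the process of Theorem 3.1 has power one there.

### 5.2 Lindon and Malek (2022)

Let $\sigma_i=1$ if the $i$-th pooled arrival comes from $B$, and $\sigma_i=-1$ otherwise. Lindon and Malek use the fact that these labels are fair coin flips when $\lambda^A=\lambda^B$. Combining this with the standard device of decreasing bets gives

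$$E(t)=\frac12\sum_{\pm}\ \prod_{i\le N^A(t)+N^B(t)}(1\pm u_i\sigma_i),\qquad u_i=\frac1{4\sqrt{(i+2)\log(i+2)}}.$$

**Proposition 5.2.** *Rejecting when $E(t)\ge1/\alpha$ is a level-$\alpha$ test of $\lambda^A=\lambda^B$. It has power one whenever $V(\infty)=\infty$ and*

$$\liminf_{t\to\infty}|\Delta(t)|\sqrt{\log V(t)/V(t)}\ge1 .$$

This class contains every $\mathcal A_\gamma(c)$. By Corollary 4.2, every confidence process of level $\alpha$ has worst-case power at most $\alpha$ on it.

## 6 Conclusion

Confidence processes for two Poisson streams can have power one against persistent differences down to order $\sqrt V/(\log\log V)^{3/2}$, and no further. The critical constant is asymptotic to $(3\sqrt2/\pi^2)\log^2(1/\alpha)$. Proportional-hazards mixtures stop short of this boundary, and a direct test goes beyond it. The exact value of $c^*(\alpha)$ at a fixed level remains open, as does the question of whether randomization is needed to attain it.

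## References

Agrawal, S., Ram, A. and Ramdas, A. (2025). On stopping times of power-one sequential tests: tight lower and upper bounds. arXiv:2504.19952.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Annals of Statistics* 49, 272–294.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.

Choe, Y. J. and Ramdas, A. (2024). Comparing sequential forecasters. *Operations Research* 72. arXiv:2110.00115.

Darling, D. A. and Robbins, H. (1967). Confidence sequences for mean, variance, and median. *PNAS* 58, 66–68.

Durand, A. and Wintenberger, O. (2025). Power comparison of sequential testing by betting procedures. arXiv:2504.00593.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics* 35, 36–72.

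Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Annals of Probability* 38, 1672–1689.

Howard, S. R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics* 49, 1055–1080.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Lindon, M. and Kallus, N. (2024). Anytime-valid continuous-time confidence processes for inhomogeneous Poisson processes. arXiv:2410.09282.

Lindon, M. and Malek, A. (2022). Anytime-valid inference for multinomial count data. *NeurIPS*. arXiv:2011.03567.

Newman, D. J. (1976). Derivative bounds for Müntz polynomials. *Journal of Approximation Theory* 18, 360–362.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41, 1397–1409.

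Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.

## A Proofs

### A.1 Useful lemmas

Given $0<w_1<\dots<w_d$, let $\mathcal P$ be the real span of the functions $e^{-w_ix}$, and put

$$\Sigma=\sum_iw_i,\qquad \mathcal B(w)=\prod_i\frac{w-w_i}{w+w_i}.$$

The first lemma describes how fast an element of $\mathcal P$ that is bounded on a half-line can grow just outside it. The function $T$ is Newman's.

**Lemma A.1.**

*(i) The function $T(x)=\sum_ie^{-w_ix}/\mathcal B'(w_i)$ satisfies $|T|\le4\Sigma$ on $[0,\infty)$. It is nonincreasing on $(-\infty,0]$, and $T(-y)\ge2\Sigma\,\psi(\Sigma y)$ for $y\ge0$.*

*(ii) If $P\in\mathcal P$ and $|P|\le1$ on $[0,\infty)$, then for $y>0$*

$$|P(-y)|\le2e\,(1+\sqrt{\Sigma y})\,e^{w_dy+\sqrt{8\Sigma y}},\qquad |P(-y)-P(0)|\le3e^3(e^{2\Sigma y}-1).$$

*Proof.* (i) By residues, $T(x)=\frac1{2\pi \mathrm i}\oint e^{-wx}\mathcal B(w)^{-1}dw$ over any circle enclosing the $w_i$. On the circle $|w-2\Sigma|=2\Sigma$ we have $|w\pm w_i|^2=2(2\Sigma\pm w_i)\operatorname{Re}w+w_i^2$. Hence

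$$|\mathcal B(w)|^{-2}\le\prod_i\frac{2\Sigma+w_i}{2\Sigma-w_i}\le\prod_i3^{w_i/\Sigma}=3,$$

and $|T(x)|\le2\sqrt3\,\Sigma$ for $x\ge0$. For large $|w|$,

$$\mathcal B(w)^{-1}=\exp\Big(2\sum_i\operatorname{artanh}(w_i/w)\Big)=\sum_{r\ge0}a_rw^{-r}.$$

Since $\operatorname{artanh}$ has nonnegative Taylor coefficients, $a_r\ge(2\Sigma)^r/r!$. Integrating over a large circle gives $T(-y)=\sum_ra_{r+1}y^r/r!$, which proves the remaining claims.

(ii) Write $P=\sum c_ie^{-w_ix}$. Its Laplace transform $\hat P(z)=\sum c_i/(z+w_i)$ satisfies $|\hat P(z)|\le1/\operatorname{Re}z$ for $\operatorname{Re}z>0$. In the variable $\zeta=1/z$,

$$z^2\hat P(z)=\sum_i\frac{c_i}{\zeta(1+w_i\zeta)}.$$

This function has modulus at most $1/\operatorname{Re}\zeta\le2\Sigma$ when $\operatorname{Re}\zeta\ge1/(2\Sigma)$. It vanishes at $\zeta=\infty$ and has at most simple poles at the points $a\in\{0,-1/w_1,\dots,-1/w_d\}$.

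Multiply it by $\prod_a(\zeta-a)/(\zeta+a-1/\Sigma)$, which has modulus one on the line $\operatorname{Re}\zeta=1/(2\Sigma)$, and apply the maximum principle to the left of that line. Together with the bound on the right, this gives, for $|z|=R>w_d$,

$$R|\hat P(z)|\le\frac{2\Sigma}{R}\Big(1+\frac R\Sigma\Big)\prod_i\frac{1+w_i/\Sigma+w_i/R}{1-w_i/R}\le2e\Big(1+\frac\Sigma R\Big)e^{2\Sigma/(R-w_d)}.$$

Now $P(-y)=\frac1{2\pi\mathrm i}\oint_{|z|=R}e^{-zy}\hat P(z)\,dz$. Taking $R=w_d+\sqrt{2\Sigma/y}$ gives the first bound. Taking $R=2\Sigma$ and replacing $e^{-zy}$ by $e^{-zy}-1$ gives the second. ∎

The next lemma fits the exponents to Gaussian noise. Put $U(w)=w(2\theta-w)/4$.

**Lemma A.2.** *For large $\theta$ there are $d\le\theta^2$ points $0<w_1<\dots<w_d\le\pi\theta/2$ such that, uniformly in $i$ and in $w\in[0,2\theta]$,*

$$\Sigma\sim\kappa(\theta^2/2)^{3/2},\qquad |\mathcal B(w)|\le e^{-U(w)+o(\theta^2)},\qquad |\mathcal B'(w_i)|^{-1}\le e^{U(w_i)+o(\theta^2)}.$$

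*Proof.* Let $k(x,y)=\log\frac{x+y}{|x-y|}$. For $a>0$ and $x\ge0$,

$$\int_0^ak(x,y)\frac{y\,dy}{\pi\sqrt{a^2-y^2}}=-\frac a\pi\int_0^\pi\cos\beta\,\log|x-a\cos\beta|\,d\beta=x-\sqrt{(x^2-a^2)_+}. \tag{7}$$

For the last step, write $x=\frac a2(\omega+\omega^{-1})$ with $|\omega|\le1$. Then

$$|x-a\cos\beta|=\frac a{2|\omega|}|1-\omega e^{\mathrm i\beta}|\,|1-\omega e^{-\mathrm i\beta}|,$$

and expanding the logarithms shows that the middle expression in (7) equals $a\operatorname{Re}\omega$.

On $(0,\pi/2)$ define the density

$$\rho(y)=\frac1\pi\int_y^{\pi/2}\frac{y\,da}{\pi\sqrt{a^2-y^2}}=\frac y{\pi^2}\operatorname{arcosh}\frac\pi{2y}\le1 .$$

By Fubini's theorem, $\int\rho=1/8$ and $\int y\rho(y)\,dy=\pi^2/96$. By (7),

$$\int k(x,y)\rho(y)\,dy=\frac x2-\frac1\pi\int_0^{\min(x,\pi/2)}\sqrt{x^2-a^2}\,da\ \ge\ \frac x2-\frac{x^2}4, \tag{8}$$

with equality for $x\le\pi/2$.

Let $d=\lfloor\theta^2/8\rfloor$, define $y_i$ by $\int_0^{y_i}\rho=i/\theta^2$, and put $w_i=\theta y_i$. Then $y_{i+1}-y_i\ge\theta^{-2}$, and $\theta^{-2}\sum_i\delta_{y_i}$ converges weakly to $\rho$. In particular,

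$$\Sigma\sim\pi^2\theta^3/96=\kappa(\theta^2/2)^{3/2}.$$

For $b>0$ let $k_b(x,y)=\log\frac{\max(x+y,b)}{\max(|x-y|,b)}$. This kernel is continuous and nonnegative, and $0\le k-k_b\le\log_+(b/|x-y|)$. Therefore $\theta^{-2}\sum_lk_b(x,y_l)\to\int k_b(x,y)\rho(y)\,dy$ uniformly on $[0,2]$. Moreover,

$$\int(k-k_b)(x,y)\rho(y)\,dy\le2b,\qquad \theta^{-2}\sum_{l\ne i}(k-k_b)(y_i,y_l)\le2\theta^{-2}\sum_{r\ge1}\log_+\frac{b\theta^2}r\le2b .$$

Let $\theta\to\infty$ and then $b\to0$. By (8), uniformly in $x\in[0,2]$ and $i$,

$$\sum_lk(x,y_l)\ge U(\theta x)-o(\theta^2),\qquad \sum_{l\ne i}k(y_i,y_l)\le U(w_i)+o(\theta^2).$$

The left sides equal $-\log|\mathcal B(\theta x)|$ and $-\log|2w_i\mathcal B'(w_i)|$ respectively. ∎

From now on the $w_i$ are those of Lemma A.2. We also use two known normal approximations.

**Lemma A.3.**

*(i) If $X$ is a centered difference of independent Poisson variables with variance $\sigma^2$, it can be coupled with a standard normal $W$ so that $\mathbb E|X-\sigma W|\le1$.*

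*(ii) The total variation distance between $\operatorname{Poisson}(\mu)$ and $N(\mu,\mu)$ rounded to the nearest integer is $O(\mu^{-1/2})$.*

For (i), Goldstein (2010) bounds the Wasserstein distance between a sum of independent centered variables $X_i$, of total variance $\sigma^2$, and $N(0,\sigma^2)$ by $\sigma^{-2}\sum\mathbb E|X_i|^3$. If $X$ is divided into $n$ independent identically distributed parts, this bound tends to one as $n\to\infty$. For (ii), see Chen, Goldstein and Shao (2011, chapter 7).

### A.2 Proofs for section 3

#### A.2.1 Proof of Lemma 3.2

Put $h=s/\Sigma$. The ratio

$$r(x)=\frac{q(x)}{\varphi(\theta-x)}=\int_0^\infty e^{-v(\theta-x)-v^2/2}\,dv$$

is increasing, and $r(0)\sim1/\theta$. Define

$$\tilde f(w)=\frac{r(0)}{T(-h)}\sum_i\frac{e^{w_ih}}{\mathcal B'(w_i)}\mathbf 1\{w_i\le w\le w_i+1\},\qquad f(\theta-w)=\tilde f(w)e^{-2U(w)}.$$

Since $\varphi(\theta-w-x)=\varphi(\theta-x)e^{2U(w)-wx}$,

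$$\frac{F(x)}{q(x)}=\frac{r(0)}{r(x)}\cdot\frac{T(x-h)}{T(-h)}\cdot\int_0^1e^{-vx}\,dv .$$

Apply Lemma A.1(i). For $x\le0$ all three factors are at least one. For $0\le x\le h$ they are positive. For $x\ge h$ the first and third lie in $(0,1]$, and the second has modulus at most $2/\psi(s)$. This proves (1).

The function $\tilde f$ is supported in $[0,2\theta]$, where $U\ge0$ and $|U'|\le\theta/2$. Also $d\le\theta^2$, $w_dh\to0$ and $T(-h)\ge2\Sigma$. Lemma A.2 therefore gives $|\tilde f(w)|\le e^{U(w)+o(\theta^2)}$. It follows that $\sup|f|\le e^{o(\theta^2)}$ and

$$\mathbb E_0f(Z)^2=\varphi(\theta)\int\tilde f(w)^2e^{-2U(w)}\,dw\le e^{o(\theta^2)}q(0).$$

For $x\ge0$ the likelihood ratio $e^{xz-x^2/2}$ is nondecreasing in $z$. Since $f$ vanishes above $\theta$, we get $\mathbb E_xf(Z)^2/q(x)\le\mathbb E_0f(Z)^2/q(0)$. This proves (2). ∎

#### A.2.2 Proof of Proposition 3.3

Let $\chi_k$ indicate that the rule examines index $k$. It is independent of $Z_k$ and of the $k$-th coin. Hence $k$ is selected with probability $\pi_k=p\,q(x_k)\,\mathbb E\chi_k$, and $\sum_k\pi_k\le1$. Define $Y_k$ by its formula at every index, including a selected one.

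(i) By (1), $\mathbb EY_k\ge p\,q(x_k)(\mathbf 1\{x_k\le0\}-2\eta)$. Therefore

$$\sum_{k:\,x_k\le0}\pi_k\le2\eta+\sum_{j\ge j_0}\mathbb E\sum_{k\in\text{block }j}\chi_kY_k .$$

Before the last examined index of a block, the running sum is at most $m^{-\epsilon/4}$. By (2), the last term is at most $m^{-\epsilon+o(1)}$. These bounds are summable over $m=2^j$, so the right side is at most $2\eta+o(1)$.

(ii) Here (1) and (2) give $\mathbb EY_k\le0$ and $\mathbb EY_k^2\le m^{-\epsilon+o(1)}p\,q(x_k)$. The martingale $\sum_k\chi_k(Y_k-\mathbb EY_k)$ thus has variance at most

$$m^{-\epsilon+o(1)}\sum_k\pi_k\le m^{-\epsilon+o(1)}.$$

The block is abandoned only if this martingale exceeds $m^{-\epsilon/4}$. By Doob's inequality, that has probability at most $m^{-\epsilon/2+o(1)}$.

If the block is not abandoned, the rule fails to select only when step 1 fails at all $m$ indices. This has probability at most $(1-p\,q(0))^m$, which tends to zero because $mp\,q(0)=m^{\epsilon+o(1)}$. ∎

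#### A.2.3 Proof of Theorem 3.1

Choose $s<\kappa c$ with $8/\psi(s)<\alpha$. Then choose $\epsilon\in(0,1/4)$ so small that

$$s<\kappa c\,(1-2\epsilon)^{3/2}\sqrt{\frac{1-\epsilon}{1+\epsilon}}. \tag{9}$$

Coverage on $[0,t]$ depends only on the intensities on $[0,t]$, so we may assume $V(\infty)=\infty$ throughout.

*Gaussian approximation.* The clock is independent of $(\tilde N^A,\tilde N^B)$. The variable $\Gamma_k=\epsilon V(\tau_k)$ is the $n_k$-th point of a unit-rate Poisson process. Condition on the clock. Then

$$S_k=\tilde N^B(\tau_k)-\tilde N^A(\tau_k)-(1-\epsilon)\Delta(\tau_k)$$

has variance $v_k\Gamma_k/n_k$. Its increments are independent centered differences of Poisson variables, with variances $v_k(\Gamma_k-\Gamma_{k-1})/n_k$. Apply Lemma A.3(i) to each increment. This gives independent standard normals $W_k$ with

$$\mathbb E\Big[\Big|\frac{S_k}{\sqrt{v_k}}-W_k\Big|\ \Big|\ \text{clock}\Big]\le\zeta_k:=\sqrt{\frac{\Gamma_{k-1}}{n_k}}+\frac1{\sqrt{v_k}}+\Big|\frac{\Gamma_k-\Gamma_{k-1}}{n_k}-1\Big| .$$

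The law of $\zeta_k$ does not depend on $\lambda$, and $\mathbb E\zeta_k=O(k^{-2})$.

The laws $N(a,\epsilon)$ and $N(b,\epsilon)$ differ by at most $|a-b|/\sqrt\epsilon$ in total variation. Hence, given the clock, $(Z_k)_{k\ge k_0}$ is within total variation $\epsilon^{-1/2}\sum_{k\ge k_0}\zeta_k$ of a sequence of independent $N(x_k,1)$ variables, where

$$x_k=\frac{(1-\epsilon)\Delta(\tau_k)}{\sqrt{(1+\epsilon)v_k}}.$$

*Coverage.* The mean $x_k$ has the sign of $\Delta(\tau_k)$. By Proposition 3.3(i), applied to both runs, the miscoverage probability is at most $8/\psi(s)+o(1)$ as $j_0\to\infty$, uniformly in $\lambda$. Fix $j_0$ so that this is at most $\alpha$.

*Power.* Let $\lambda\in\mathcal A(c)$. The continuous function $\Delta$ eventually has one sign, say positive. Almost surely $V(\tau_k)\sim n_k/\epsilon$, so $\ell(V(\tau_k))\sim\log k$ and

$$\liminf_k x_k(\log k)^{3/2}\ge c\sqrt{\frac{1-\epsilon}{1+\epsilon}}.$$

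By (2) and (9), $x_k\ge h_j$ throughout block $j$ for all large $j$. Also $\sum_k\zeta_k<\infty$ almost surely. By Proposition 3.3(ii), the conditional probability that the rule run on block $j$ alone makes no selection tends to zero. This probability bounds that of never selecting, which is therefore zero. ∎

### A.3 Proofs for section 4

#### A.3.1 Proof of Lemma 4.3

Take $\Sigma$ from Lemma A.2, and note that $\theta h\to0$. We write $\|\cdot\|$ for the total variation norm of a signed measure and $\nu_\pm$ for the positive and negative parts of $\nu$.

*A measure annihilating $\mathcal P$.* Regard $\mathcal P$ as a subspace of $C_0([h,\infty))$. By Lemma A.1(ii), applied to $P(\cdot+h)$, the functional $P\mapsto P(0)$ has norm at most $6(1+\sqrt s)e^{\sqrt{8s}}$ for large $\theta$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\omega$ on $[h,\infty)$ of the same norm. For (5), put

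$$\tilde\nu=\delta_0-\omega,\qquad \beta^{-1}=14(1+\sqrt s)e^{\sqrt{8s}},$$

so that $\beta\|\tilde\nu\|\le1/2$.

For (6), let $\omega$ instead represent $P\mapsto P(0)-P(h)$, whose norm is at most $a:=3e^3(e^{2s}-1)$. Put

$$\tilde\nu=\delta_0-\delta_h-\omega,\qquad \beta^{-1}=1+a .$$

In both cases $\tilde\nu$ annihilates $\mathcal P$, has a unit atom at zero, and satisfies $\beta\|\tilde\nu_\pm\|\le1$.

*The priors.* Let

$$\nu(dx)=e^{-\theta x+x^2/2}\mathbf 1\{x\le\theta\}\,\tilde\nu(dx).$$

The weight is at most one, so

$$\mu^0=\beta\nu_++(1-\beta\|\nu_+\|)\delta_h,\qquad \mu^1=\beta\nu_-+(1-\beta\|\nu_-\|)\delta_h$$

are probability measures with the required supports. Also $\mu^0(\{0\})=\beta$. For $|z|\le\theta$,

$$\frac{p^0(z)}{\varphi(z)}\le\beta\int_{[0,\theta]}e^{-(\theta-z)x}\,d\tilde\nu_+(x)+(1-\beta)e^{\theta h}\le\beta\|\tilde\nu_+\|+(1-\beta)e^{\theta h}.$$

In the first case this is at most $2$. Together with $\mu^0(\{h\})\ge1/2$ and $\varphi(z)\le\frac32\varphi(z-h)$, it gives (5). In the second case it is at most $1+2a$. This gives (6), because $(1+a)(1+2a)\le1+Ks$ for $s\le2$.

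*Indistinguishability.* The function $H(w)=\int e^{-wx}d\tilde\nu(x)$ is analytic and bounded by $\|\tilde\nu\|$ in the right half-plane, and it vanishes at every $w_i$. Dividing out these zeros gives $|H|\le\|\tilde\nu\|\,|\mathcal B|$ there. Let

$$G(z)=\frac{(\nu*\varphi)(z)}{\varphi(z)}=\int_{[0,\theta]}e^{-(\theta-z)x}\,d\tilde\nu(x).$$

For $|z|\le\theta$ put $w=\theta-z$, so that $U(w)=(\theta^2-z^2)/4\le w\theta$. By Lemma A.2,

$$|G(z)|\le\|\tilde\nu\|\big(|\mathcal B(w)|+e^{-w\theta}\big)\le e^{-(\theta^2-z^2)/4+o(\theta^2)}. \tag{10}$$

For $0\le x\le\theta$, an $N(x,1)$ variable leaves $[-\theta,\theta]$ with probability at most $e^{-\theta^2/2}e^{\theta x-x^2/2}$. Hence each of $|\nu|*\varphi$, $p^0$ and $p^1$ has mass $O(e^{-\theta^2/2})$ outside that interval. Combined with (10), this yields

$$|\nu(\mathbb R)|=\Big|\int G\varphi\Big|\le e^{-\theta^2/4+o(\theta^2)}.$$

Finally, $p^0-p^1=\beta G\varphi-\beta\nu(\mathbb R)\varphi(\cdot-h)$ and $p^0\ge\beta\varphi$. Therefore

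$$\int_{-\theta}^\theta\big(\sqrt{p^0}-\sqrt{p^1}\big)^2\le\int_{-\theta}^\theta\frac{(p^0-p^1)^2}{p^0}\le2\int_{-\theta}^\theta G^2\varphi+2e^{h^2}\nu(\mathbb R)^2\le e^{-\theta^2/2+o(\theta^2)}.$$

Adding the tail masses proves (4). ∎

#### A.3.2 Proof of Theorem 4.1

Fix $c>0$ and $\epsilon\in(0,1/2]$, taking $\epsilon=1/2$ for part (ii). All $o(1)$ terms in probability bounds refer to a starting index $n_0\to\infty$.

*Step 1: bumps.* Let $t_n=(1+\epsilon)^n$ and $J_n=[t_n,t_{n+1})$. Let $g$ vanish on $[0,t_{n_0}]$. After $t_{n_0}$, let it be the linear interpolant on the grid $(t_n)$ of

$$g_0(t)=c\sqrt{1+\epsilon}\;\ell(t)^{-3/2}\big(\sqrt t-\sqrt{t_{n_0}}\big).$$

Then $\liminf_t g(t)\ell(t)^{3/2}/\sqrt t\ge c$.

Fix an integer $D\ge2$. For $n\ge n_0$, let $b_n$ be the continuous function that equals $g$ on $J_n$, vanishes outside $(t_{n-D},t_{n+D})$, and is linear on the two remaining pieces. Put

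$$h_n=\Big(\int(b_n')^2\Big)^{1/2}>0,\qquad e_n=b_n/h_n\ge0 .$$

For large $n_0$, both $g_0(t)/t$ and $|g_0'(t)|$ are at most $c\sqrt{1+\epsilon}\,\ell(t)^{-3/2}t^{-1/2}$. Summing over the three linear pieces,

$$h_n^2\le\frac{(1+\epsilon)c^2}{\ell(t_n)^3}\left[\frac1{1-(1+\epsilon)^{-D}}+\epsilon+\frac1{(1+\epsilon)^{D-1}-1}\right]\le\frac{(1+\epsilon)^3c^2}{\ell(t_n)^3},$$

once $D=D(\epsilon)$ is large enough.

Set $\theta_n^2=2(1+\epsilon)\log n$ and $s=(1+\epsilon)^4\kappa c$. Since $\ell(t_n)\sim\log n$, we have $h_n\le s/\Sigma(\theta_n)$ for all $n\ge n_0$ when $n_0$ is large. Let $\mu_n^0,\mu_n^1$ be the priors of Lemma 4.3 for $(\theta_n,h_n)$. Use version (5) for part (i). Use version (6) for part (ii), where $s\le2$. The right side of (4) is $n^{-1-\epsilon+o(1)}$, so its sum over $n\ge n_0$ is $o(1)$.

For amplitudes $\xi_n\in[0,\theta_n]$, define

$$\Delta_\xi=g+\sum_{n\ge n_0}(\xi_n-h_n)e_n\quad\text{in part (i)},\qquad \Delta_\xi=\sum_{n\ge n_0}\xi_ne_n\quad\text{in part (ii)}.$$

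The function $\Delta_\xi$ vanishes before $t_{n_0-D}$. On each $J_n$ it is linear, with slope $O(\sqrt{\log n/t_n})$ uniformly in $\xi$. Thus

$$\lambda^B=\tfrac12(1+\Delta_\xi'),\qquad \lambda^A=\tfrac12(1-\Delta_\xi')$$

are valid intensities with $V(t)=t$. If $\xi_n\ge h_n$ for all $n$, then $\Delta_\xi\ge g$ in both parts, and these intensities belong to $\mathcal A(c)$.

*Step 2: passage to Brownian noise.* Let $X=\Delta_\xi+W$, where $W$ is standard Brownian motion. Let $X_n$ and $d_n$ be the increments of $X$ and $\Delta_\xi$ over $J_n$, and draw independent variables $S_n\sim N(|J_n|,|J_n|)$. The variables $(S_n\pm X_n)/2$ are independent normals with means $(|J_n|\pm d_n)/2$ and variance $|J_n|/2$.

Round them to the nearest nonnegative integers. By Lemma A.3(ii) and a comparison of normal variances, the result is within total variation

$$O\big(|J_n|^{-1/2}+|d_n|/|J_n|\big)$$

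of the two Poisson counts in $J_n$. These errors sum to $o(1)$ over $n\ge n_0-D$.

Given the counts, the arrivals are uniform in each cell, and their law before $t_{n_0-D}$ does not depend on $\xi$. So the whole arrival process can be simulated from $X$, without knowing $\xi$, up to total variation $o(1)$ uniformly in $\xi$. We apply $C$ to the simulated arrivals. Let $Q^i$ be the joint law of all variables when the amplitudes $\xi_n\sim\mu_n^i$ are independent.

*Step 3: the two laws of $X$ are close.* Change the priors from $\mu^0_n$ to $\mu^1_n$ one residue class of $n$ modulo $2D$ at a time. Within a class, the functions $e_n'$ are orthonormal, since their supports have disjoint interiors.

Condition on the amplitudes outside the class. Up to known shifts, the variables $\int e_n'\,dX$ are independent $N(\xi_n,1)$, and they are sufficient for the amplitudes in the class. Squared Hellinger distance is subadditive over products, so by (4) each change costs $o(1)$ in total variation. There are $2D$ changes. Writing $R$ for the event that zero is ever excluded, we obtain

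$$\inf_{\lambda\in\mathcal A(c)}\operatorname{pow}_C(\lambda)\le Q^1(R)+o(1)\le Q^0(R)+o(1). \tag{11}$$

*Step 4: under $Q^0$, rejections are often errors.* Let $R_{n_0-1}$ be the event that zero is excluded before $t_{n_0}$. For $n\ge n_0$, let $R_n$ be the event that zero is excluded in $J_n$ but not earlier. These events partition $R$.

For $n\ge n_0-1$, define an event $\Omega_n$ by fixing the amplitudes $\xi_l$ with $l\ge n_0$ and $|l-n|\le D$:

- In part (i), require $\xi_l=0$ if $l=n$, and $\xi_l=h_l$ otherwise.
- In part (ii), require all of them to be zero.

On $\Omega_n$ with $n\ge n_0$, the function $\Delta_\xi$ vanishes throughout $J_n$. On $\Omega_{n_0-1}$ it vanishes on $[0,t_{n_0})$. Hence each event $R_n\cap\Omega_n$ entails miscoverage, and

$$\sum_nQ^0(R_n\cap\Omega_n)\le\alpha+o(1). \tag{12}$$

Let $\mathcal E$ be any event determined by $X$, the auxiliary randomness and the amplitudes other than $\xi_l$. Given those amplitudes, sufficiency shows that the probability of $\mathcal E$ when $\xi_l=x$ has the form

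$$\int a(z)\varphi(z-x)\,dz,$$

where $0\le a\le1$ does not depend on $x$. Suppose that $p^0_l(z)\le L\,\mu_l^0(\{x\})\varphi(z-x)$ on $[-\theta_l,\theta_l]$. Integrating against $a$, and then over the other amplitudes, gives

$$Q^0(\mathcal E)\le L\,Q^0(\mathcal E\cap\{\xi_l=x\})+\int_{|z|>\theta_l}p_l^0 .$$

Start with $\mathcal E=R_n$ and apply this successively to the at most $2D+1$ amplitudes fixed by $\Omega_n$. Each amplitude is used for at most $2D+1$ values of $n$. By (4), the tail terms therefore sum to $o(1)$ over all $n$. With (12), we get $Q^0(R)\le L_*\alpha+o(1)$, where

$$L_*=28\cdot6^{2D}(1+\sqrt s)e^{\sqrt{8s}}\quad\text{in part (i)},\qquad L_*=(1+Ks)^{2D+1}\quad\text{in part (ii)}.$$

Let $n_0\to\infty$ in (11). The worst-case power is at most $L_*\alpha$.

In part (i), $1+\sqrt s\le\epsilon^{-1}e^{\epsilon\sqrt{8s}}$. So $L_*$ is at most $\exp((1+\epsilon)^3\sqrt{8\kappa c})$ times a constant depending only on $\epsilon$. Since $\epsilon$ can be arbitrarily small, this proves (i). In part (ii), $D$ is an absolute constant and $s\le2c\le2$, so $L_*=1+O(c)$. ∎

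#### A.3.3 Proof of Corollary 4.2

Theorem 3.1 gives $c^*(\alpha)<\infty$. Together with $\log\psi(s)\sim\sqrt{8s}$, it also gives

$$\limsup_{\alpha\to0}\frac{c^*(\alpha)}{\log^2(1/\alpha)}\le\frac1{8\kappa}.$$

By Theorem 4.1(i), power one on $\mathcal A(c)$ forces

$$(1+\epsilon)\sqrt{8\kappa c}\ge\log(1/\alpha)-\log K_\epsilon .$$

Letting $\alpha\to0$ and then $\epsilon\to0$ gives the matching lower limit. Theorem 4.1(ii) gives $c^*(\alpha)>0$.

If $\gamma>3/2$, then $\mathcal A_\gamma(c)\supseteq\mathcal A(c')$ for every $c'>0$. Letting $c'\to0$ in Theorem 4.1(ii) proves the last claim. ∎

### A.4 Proofs for section 5

#### A.4.1 Proof of Theorem 5.1

Take $V(t)=t$. Let $\Delta=0$ on $[0,t_0]$, and let $\Delta(t)=c\,\ell(t)^{-\gamma}(\sqrt t-\sqrt{t_0})$ afterwards. For large $t_0$ this defines a member of $\mathcal A_\gamma(c)$. Put

$$M(t)=M_\Pi(t;t/2,t/2),\qquad \tilde M(t)=M_\Pi(t;\Lambda^A(t),\Lambda^B(t)).$$

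Zero is excluded at time $t$ only if $M(t)>1/\alpha$. The process $\tilde M$ is a nonnegative martingale starting at one, and it equals $M$ up to time $t_0$.

Represent each $N^i$ as a time-changed unit-rate process. By the law of the iterated logarithm, with probability $1-o(1)$ as $t_0\to\infty$,

$$|N^i(t)-t/2|\le2\sqrt{t\,\ell(t)}\qquad\text{for all }t\ge t_0,\ i\in\{A,B\}.$$

Work on this event. Fix $t\ge t_0$ and put $r=35\sqrt{\ell(t)/t}$. The logarithm of the integrand of $M(t)$ is concave in $u$ and vanishes at $u=0$. Use $\log(1+u_i)\le u_i-u_i^2/3$ for small $|u_i|$, and $N^i(t)\ge3t/7$. On $\|u\|_\infty=r$, the logarithm is then at most

$$4r\sqrt{t\,\ell(t)}-r^2t/7=-35\,\ell(t).$$

By concavity, the same bound holds for $\|u\|_\infty\ge r$.

For $\|u\|_\infty\le r$, the ratio of the integrands of $M(t)$ and $\tilde M(t)$ is at most

$$e^{r\Delta(t)}\le\exp\big(35c\,\ell(t_0)^{1/2-\gamma}\big)=1+o(1).$$

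Thus $M(t)\le(1+o(1))\tilde M(t)+o(1)$ uniformly in $t$. Ville's inequality bounds the power by $\alpha+o(1)$. Let $t_0\to\infty$. ∎

#### A.4.2 Proof of Proposition 5.2

Under $\lambda^A=\lambda^B$, the process $E$ is a nonnegative martingale starting at one. Ville's inequality gives the level.

Under the alternative, assume by symmetry that $\Delta$ is eventually positive. Let $\Delta_i$ and $V_i$ be the values of $\Delta$ and $V$ at the $i$-th pooled arrival, with $\Delta_0=V_0=0$. The increments of $V_i$ are independent standard exponentials. Hence $V_i\sim i$ and $\Delta_i\ge(4-o(1))\,i\,u_i$ almost surely.

The martingale $N^B-N^A-\Delta$ has predictable variation $V$. By optional stopping, the variables $\sigma_i-\Delta_i+\Delta_{i-1}$ are martingale differences with variance one. Put $s_n=\sum_{i\le n}u_i^2$, which tends to infinity. The martingale strong law and summation by parts give, almost surely,

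$$\sum_{i\le n}u_i\sigma_i=u_n\Delta_n+\sum_{i<n}(u_i-u_{i+1})\Delta_i+o(s_n)\ge(2-o(1))\,s_n,$$

because $u_i-u_{i+1}\sim u_i/(2i)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\log\prod_{i\le n}(1+u_i\sigma_i)\ge(1-o(1))\,s_n\to\infty .$$

Hence $E(t)\to\infty$ almost surely. ∎
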